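\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp comparison between block orthogonal matching pursuit and block orthogonal multi-matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block orthogonal multi-matching pursuit (BOMMP) selects $N$ blocks per iteration, while block orthogonal matching pursuit (BOMP) selects one. We ask whether the BOMMP must work on every sensing matrix on which the BOMP works, when nothing else is assumed about the matrix. For $N\geq2$, we prove that recovery of all block $s$-sparse signals by the BOMP implies recovery of all block $K$-sparse signals by the BOMMP if and only if $NK\leq 2s$. Thus selecting two blocks instead of one never harms uniform recovery. At a fixed sparsity level $K\geq2$, this is the only implication between two different values of $N$. In the noise case, the correlation level above which a selection is reliable passes from the BOMP to the BOMMP without loss, for each individual noise vector. In contrast, no implication of this kind leads from ordinary orthogonal matching pursuit to the block algorithms.
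\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2010)} 65D15, 65J22, 68W40, 94A12

\section{Introduction}

In compressed sensing \cite{CRT,Don}, a structured vector $x\in\R^n$ is to be found from
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\R^{m\times n}$ is known and $e\in\R^m$ is noise. We work in the block model of \cite{EM,EKB}. The vector $x$ is cut into blocks $x[1],\ldots,x[l]$ of lengths $d_1,\ldots,d_l$, and $A$ is cut into the corresponding column blocks $A[1],\ldots,A[l]$. The block support of $x$ is $T=\{i:x[i]\neq0\}$, and $x$ is block $K$-sparse if $|T|\leq K$. We call $\|A[i]^\top r\|_2$ the \emph{score} of block $i$ for a vector $r$.

The BOMMP of Xu and Qiu \cite{XQ}, recalled in Table 1, repeatedly selects the $N$ blocks with the highest scores for the current residual. It extends orthogonal matching pursuit (OMP) in two ways: the columns are grouped, and several groups are taken at once. For $N=1$ it is the BOMP \cite{EKB}. For $d_1=\cdots=d_l=1$ it is generalized OMP (gOMP) \cite{WKS,LT}.

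Let $\delta_k$ denote the block restricted isometry constant, the least $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\leq\delta\|x\|_2^2$ for all block $k$-sparse $x$. Chen and Ge \cite{CG} proved that the BOMMP recovers all block $K$-sparse signals if
\begin{equation}\label{cg}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}},
\end{equation}
and that its first iteration may miss the support when equality holds. The case $N=1$ is also in \cite{WZL}, and scalar versions are in \cite{Mo,CG2,WZLT}. For the gOMP, Wang, Kwon, Li and Shim \cite{WKLS} obtained recovery in $\max\{K,\lfloor8K/N\rfloor\}$ iterations under $\delta_{7K}\leq1/8$.

Two claims accompany \eqref{cg} in \cite{CG}: that the BOMMP outperforms the BOMP, as observed in the simulations of \cite{XQ}, and that using the blocks can be better than ignoring them. Sufficient conditions cannot show that one algorithm is always at least as good as another. Indeed, when $N$ grows, the constant in \eqref{cg} improves but the order increases. The extra selections may also do harm, because wrong blocks stay in the estimated support and alter all later residuals. This suggests the following question.

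\begin{quote}
\emph{Suppose we know only that a simpler pursuit recovers all sparse signals with the matrix $A$. Must the BOMMP do so too?}
\end{quote}

To make this precise, let $\cR(N,K)$ be the class of block matrices $A$ with the following property. For every $x$ with $k\leq K$ nonzero blocks, and however ties are broken, the BOMMP applied to $y=Ax$ with $N$ selections and $\tau=0$ stops after at most $k$ iterations, and $x$ is the unique solution of its last least squares problem. In particular, $\cR(1,s)$ consists of the matrices on which the BOMP recovers all block $s$-sparse signals without a wrong selection.

Our main result is that, for $N\geq2$,
\begin{equation}\label{main}
\cR(1,s)\subseteq\cR(N,K)\quad\Longleftrightarrow\quad NK\leq2s .
\end{equation}
If we ask only that the selected blocks contain $T$, the exact condition is $N(K-1)+2\leq2s$. When the latter fails, the BOMMP may stop with zero residual at a wrong signal. For $K\geq2$ and $N_1\neq N_2$, we further prove that
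\[
\cR(N_1,K)\subseteq\cR(N_2,K)\quad\Longleftrightarrow\quad (N_1,N_2)=(1,2).
\]
We also give a noisy version of the positive result. Grouping behaves differently: there are matrices with orthonormal blocks on which the OMP recovers every vector, but the BOMMP fails.

The closest earlier work concerns the exact recovery condition of Tropp \cite{Tr}, which characterizes the success of the OMP on a given support. Soussen, Gribonval, Idier and Herzet \cite{SGIH} adapted it to later iterations. Applying Tropp's condition to the union of the true and the selected indices shows that $s\geq N(K-1)+1$ suffices for the selected set to contain $T$. Our condition needs about half of this. Herzet, Soussen, Idier and Gribonval \cite{HSIG} proved that the OMP completes a $k$-element support from $g$ correct and $b$ wrong indices if the mutual coherence is less than $1/(2k-g+b-1)$. In that bound a missing index costs twice as much as a selected one, as errors and erasures do in coding theory. We show that this exchange rate has nothing to do with coherence: it is valid for every matrix in $\cR(1,s)$. To our knowledge, this fact and \eqref{main} are new even for blocks of length one.

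\begin{center}
TABLE 1\\ The BOMMP algorithm\\[4pt]
\begin{tabular}{lp{0.74\textwidth}}
\hline
\textbf{Input} & $y$, $A$, integers $N,K\geq1$, threshold $\tau\geq0$.\\
\textbf{Initialize} & $k=0$, $\Lambda^0=\varnothing$, $r^0=y$.\\
\hline
\textbf{While} & $k<K$ and $\max_i\|A[i]^\top r^k\|_2>\tau$:\\
 & obtain $\Lambda^{k+1}$ by adding to $\Lambda^k$ the $N$ remaining indices with the highest scores for $r^k$ (all of them, if fewer remain);\\
 & let $r^{k+1}$ be the residual of the least squares fit of $y$ by the blocks in $\Lambda^{k+1}$, and increase $k$ by one.\\
\textbf{Output} & $\Lambda^k$ and a minimizer of $\|y-Au\|_2$ over all $u$ supported on $\Lambda^k$.\\
\hline
\end{tabular}
\end{center}

In the noiseless case we take $\tau=0$, so the algorithm stops when the residual vanishes. We do not need the restrictions $N\leq K$ and $k,N\leq m/K$ of \cite{CG}. Those involving $m$ can be met in all our examples by appending zero rows.

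Section \ref{s2} fixes the notation and proves the lemmas. Section \ref{s3} contains the theorems, first without noise and then with noise.

\section{Notations and lemmas}\label{s2}

For a set $S$ of block indices, $x_S$ and $A_S$ consist of the blocks indexed by $S$, and $\|x_S\|_{2,1}=\sum_{i\in S}\|x[i]\|_2$. The blocks in $S$ are \emph{independent} if $A_S$ has full column rank, and then $A_S^\dagger=(A_S^\top A_S)^{-1}A_S^\top$. We write $P_S$ for the orthogonal projection onto the range of $A_S$, and $P_S^\perp=I-P_S$. The empty set is allowed, with $P_\varnothing=0$.

If $\Lambda$ is the set selected so far, the residual is $P_\Lambda^\perp y$ and the set of missing indices is $U=T\setminus\Lambda$. As in \cite{CG}, an iteration is \emph{successful} if it selects an index of $U$.

The following notion concerns only the first selection of the BOMP. Let $e\in\R^m$ and $\tau\geq0$. We say that $A$ is \emph{$(s,e,\tau)$-reliable} if
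\begin{itemize}
\item any $s$ or fewer blocks are independent, and
\item for every block $s$-sparse $x$, the highest score for $Ax+e$ is either at most $\tau$ or attained only on the block support of $x$.
\end{itemize}
For $e=0$, the first lemma is the block form of Tropp's criterion \cite{Tr}; compare \cite{EKB}.

\begin{lem}\label{dual}
Suppose that any $s$ or fewer blocks are independent. Then $A$ is $(s,e,\tau)$-reliable if and only if
\begin{equation}\label{erc}
\beta\|A_S^\dagger A[j]z\|_{2,1}+|\langle P_S^\perp A[j]z,e\rangle|<\beta\|z\|_2
\end{equation}
for all $|S|\leq s$, $j\notin S$, $z\neq0$ and $\beta>\tau$.
\end{lem}

\begin{proof}
Put $c=A_S^\dagger A[j]z$ and $w=P_S^\perp A[j]z$. If $x$ is supported on $S$ and $y=Ax+e$, then
\begin{equation}\label{id}
\langle z,A[j]^\top y\rangle=\langle c,A_S^\top y\rangle+\langle w,e\rangle .
\end{equation}

Assume that $A$ is reliable. As $A_S^\top A_S$ is invertible, we can choose $x$ so that, for $i\in S$, the vector $A[i]^\top y$ equals $\beta c[i]/\|c[i]\|_2$, or zero when $c[i]=0$. The scores in $S$ are then at most $\beta$. If a score outside $S$ were at least $\beta$, the highest score would exceed $\tau$ and be attained outside $S$. Hence $\|A[j]^\top y\|_2<\beta$, and \eqref{id} gives $\beta\|c\|_{2,1}+\langle w,e\rangle<\beta\|z\|_2$. Using both $z$ and $-z$ yields \eqref{erc}.

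Conversely, let $S$ be the block support of $x$, and suppose that $j\notin S$ has the highest score $\beta>\tau$. For $z=A[j]^\top y/\beta$, identity \eqref{id} gives $\beta\leq\beta\|c\|_{2,1}+\langle w,e\rangle$, which contradicts \eqref{erc}.
\end{proof}

In particular, a reliable matrix satisfies
\begin{equation}\label{erc0}
\|A_S^\dagger A[j]z\|_{2,1}<\|z\|_2\qquad(|S|\leq s,\ j\notin S,\ z\neq0).
\end{equation}
The next proof is the standard passage from \eqref{erc0} to the null space property \cite{Tr,FR}. The point here is that it works on the null space of $A_S^\top A$, and not only on that of $A$.

\begin{lem}\label{nsp}
Let $A$ be $(s,e,\tau)$-reliable, $|S|\leq s$ and $\beta>\tau$. If $A_S^\top Av=0$ and $v_{S^c}\neq0$, then
\begin{equation}\label{ns}
\beta\|v_S\|_{2,1}+|\langle Av,e\rangle|<\beta\|v_{S^c}\|_{2,1}.
\end{equation}
Moreover, any $2s$ or fewer blocks are independent.
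\end{lem}

\begin{proof}
From $A_S^\dagger Av=0$ and $Av=P_S^\perp Av$ we get
\[
v_S=-\sum_{j\notin S}A_S^\dagger A[j]v[j],\qquad Av=\sum_{j\notin S}P_S^\perp A[j]v[j].
\]
Summing \eqref{erc} over the nonzero blocks of $v_{S^c}$ proves \eqref{ns}.

Suppose that $Av=0$ for a nonzero block $2s$-sparse $v$. Then $v$ has more than $s$ nonzero blocks. Taking for $S$ the indices of the $s$ largest ones contradicts \eqref{ns}.
\end{proof}

We shall use the following splitting twice. Let $\Lambda$ and $U$ be disjoint, with $|\Lambda|+2|U|\leq2s$, and let $v\in\R^n$. Let $\Lambda_1$ consist of the $\min\{|\Lambda|,s-|U|\}$ indices of $\Lambda$ with the largest $\|v[i]\|_2$. Put $\Lambda_2=\Lambda\setminus\Lambda_1$ and $\Gamma=U\cup\Lambda_1$. Then $|\Lambda_2|\leq|\Lambda_1|$, and so
\begin{equation}\label{split}
|\Gamma|\leq s,\qquad \|v_{\Lambda_2}\|_{2,1}\leq\|v_{\Lambda_1}\|_{2,1}.
\end{equation}

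The next lemma is the key to all our positive results. The set $\Lambda\cup U$ in it may contain up to $2s$ indices, although the hypothesis concerns only signals with $s$ blocks.

\begin{lem}\label{key}
Let $A$ be $(s,e,\tau)$-reliable. Let $x$ have block support $T$, let $\Lambda$ be any index set, and put $U=T\setminus\Lambda$. If $|\Lambda|+2|U|\leq2s$, then the highest score for $r=P_\Lambda^\perp(Ax+e)$ is either at most $\tau$ or attained only in $U$.
\end{lem}

\begin{proof}
The scores in $\Lambda$ vanish. Put $S=\Lambda\cup U$, and suppose that some $j\notin S$ has the highest score $\beta>\tau$. The blocks in $S$ are independent by Lemma \ref{nsp}. Define $v$, supported on $S\cup\{j\}$, by
\[
v[j]=\beta^{-1}A[j]^\top r,\qquad v_S=-A_S^\dagger A[j]v[j].
\]
Then $\|v[j]\|_2=1$ and $A_S^\top Av=0$. Split $\Lambda$ as in \eqref{split}. Since $\Gamma\subseteq S$, Lemma \ref{nsp} applies to $\Gamma$ and gives
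\[
\beta\big(\|v_U\|_{2,1}+\|v_{\Lambda_1}\|_{2,1}\big)+\langle Av,e\rangle<\beta\big(1+\|v_{\Lambda_2}\|_{2,1}\big).
\]
By \eqref{split}, it follows that
\begin{equation}\label{contr}
\beta\|v_U\|_{2,1}+\langle Av,e\rangle<\beta .
\end{equation}

On the other hand, $r-e$ lies in the range of $A_S$, which is orthogonal to $Av$. Since $A_\Lambda^\top r=0$,
\[
\langle Av,e\rangle=\langle v,A^\top r\rangle=\beta+\langle v_U,A_U^\top r\rangle\geq\beta-\beta\|v_U\|_{2,1}.
\]
This contradicts \eqref{contr}.
\end{proof}

For the noise case we must also bound the missing blocks by their scores. For a reliable matrix, put
\begin{equation}\label{sigma}
\sigma=\min\big\{\|P_S^\perp A[i]z\|_2:\ |S|\leq s-1,\ i\notin S,\ \|z\|_2=1\big\}>0 .
\end{equation}
This quantity involves only $s$ blocks at a time, and $\sigma^2\geq1-\delta_s$.

\begin{lem}\label{size}
Let $A$ be $(s,e,\tau)$-reliable, and let $\Lambda,U$ be disjoint with $|\Lambda|+2|U|\leq2s$. If $v$ is supported on $\Lambda\cup U$ and $A_\Lambda^\top Av=0$, then
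\begin{equation}\label{sz}
\|v_U\|_{2,1}\leq\frac{2}{\sigma^2}\sum_{i\in U}\|A[i]^\top Av\|_2 .
\end{equation}
Moreover, $\|P_S^\perp A[i]z\|_2\geq\sigma\|z\|_2/\sqrt2$ whenever $|S|\leq2s-2$ and $i\notin S$.
\end{lem}

\begin{proof}
Split $\Lambda$ as in \eqref{split}, and let
\[
u=A_\Gamma^\dagger Av=v_\Gamma+\sum_{j\in\Lambda_2}A_\Gamma^\dagger A[j]v[j].
\]
By \eqref{erc0}, $\|v_\Gamma\|_{2,1}\leq\|u\|_{2,1}+\|v_{\Lambda_2}\|_{2,1}$. Hence $\|v_U\|_{2,1}\leq\|u\|_{2,1}$ by \eqref{split}.

The vector $g=A_\Gamma^\top Av$ is supported on $U$, and $u=(A_\Gamma^\top A_\Gamma)^{-1}g$. Thus $u=\sum_{i\in U}u^i$, where
\[
A[i]^\top A_\Gamma u^i=g[i],\qquad A_{\Gamma\setminus\{i\}}^\top A_\Gamma u^i=0.
\]
Put $z=u^i[i]$. The second equation shows that $A_\Gamma u^i=P^\perp_{\Gamma\setminus\{i\}}A[i]z$, and that the other blocks of $u^i$ form the vector $-A_{\Gamma\setminus\{i\}}^\dagger A[i]z$. Therefore
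\[
\sigma^2\|z\|_2^2\leq\|A_\Gamma u^i\|_2^2=\langle z,g[i]\rangle,\qquad \|u^i\|_{2,1}\leq2\|z\|_2,
\]
where the last inequality uses \eqref{erc0}. So $\|u^i\|_{2,1}\leq2\|g[i]\|_2/\sigma^2$, and \eqref{sz} follows.

For the last assertion, apply \eqref{sz} with $\Lambda=S$ and $U=\{i\}$. It gives $\|A[i]^\top P_S^\perp A[i]z\|_2\geq\sigma^2\|z\|_2/2$ for all $z$. The positive semidefinite matrix $A[i]^\top P_S^\perp A[i]$ therefore has no eigenvalue below $\sigma^2/2$.
\end{proof}

For an integer $M\geq2$, we say that $A$ has \emph{property $(E_M)$} if
\begin{itemize}
\item any $M$ or fewer blocks are independent, and
\item whenever $U=T\setminus\Lambda\neq\varnothing$ and $|\Lambda|+2|U|\leq M$, the highest score for $r=P_\Lambda^\perp Ax$ is attained only in $U$.
\end{itemize}
In this situation the first condition alone gives $r\neq0$. The highest score is then positive, because $\|r\|_2^2=\langle x_U,A_U^\top r\rangle$.

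\begin{lem}\label{count}
Suppose that $A$ has property $(E_M)$.
\begin{itemize}
\item[(a)] If $2s\leq M$, then $A\in\cR(1,s)$.
\item[(b)] Let $N\geq2$ and $N(K-1)+2\leq M$. For every block $K$-sparse $x$, all iterations of the BOMMP on $y=Ax$ are successful, and it stops with $T\subseteq\Lambda$. If in addition any $NK$ or fewer blocks are independent, then $A\in\cR(N,K)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $|T|=k$. After $j<k$ successful iterations we have $|\Lambda|\leq Nj$ and $|U|\leq k-j$, so
\begin{equation}\label{budget}
|\Lambda|+2|U|\leq2k+(N-2)j .
\end{equation}
The right side is at most $2k$ if $N=1$, and at most $N(k-1)+2$ if $N\geq2$. Hence, as long as $U\neq\varnothing$, the algorithm continues and its next iteration is successful. After at most $k$ iterations we have $T\subseteq\Lambda$, the residual vanishes, and $|\Lambda|\leq Nk$. If these blocks are independent, $x$ is the only least squares solution.
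\end{proof}

The last lemma is used only for our examples. For blocks of length one it is the coherence result of \cite{HSIG} quoted in the introduction.

\begin{lem}\label{coh}
If $A[i]^\top A[i]=I$ for all $i$, and $\|A[i]^\top A[j]\|_2\leq\mu<1/(M-1)$ for all $i\neq j$, then $A$ has property $(E_M)$.
\end{lem}

\begin{proof}
Let $v\neq0$ be supported on $S$, and put $V=\|v\|_{2,1}$. For $i\in S$ we have $\|A[i]^\top Av\|_2\geq(1+\mu)\|v[i]\|_2-\mu V$. Since $1+\mu>\mu M$,
\begin{equation}\label{cs}
\sum_{i\in S}\|A[i]^\top Av\|_2>\mu(M-|S|)V .
\end{equation}
In particular $Av\neq0$ if $|S|\leq M$.

Now write $P_\Lambda^\perp Ax=Av$ with $v$ supported on $S=\Lambda\cup U$. The scores in $\Lambda$ vanish and $M-|S|\geq|U|$. By \eqref{cs}, some score in $U$ exceeds $\mu V$. The scores outside $S$ are at most $\mu V$.
\end{proof}

\section{Main results}\label{s3}

\subsection{Noiseless case}

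We first show that a matrix on which the BOMP makes no mistakes also tolerates mistakes made on its behalf.

\begin{thm}\label{t1}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $A\in\cR(1,s)$.
\item[(b)] Any $s$ or fewer blocks are independent, and \eqref{erc0} holds.
\item[(c)] $A$ has property $(E_{2s})$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a). A signal with $k\leq s$ nonzero blocks is recovered with at most $k$ selections. So every selection is correct, and the final set is $T$. Uniqueness of the least squares solution shows that the blocks in $T$ are independent. Thus $A$ is $(s,0,0)$-reliable, which is equivalent to (b) by Lemma \ref{dual}.

Lemmas \ref{nsp} and \ref{key}, with $e=0$ and $\tau=0$, show that (b) implies (c). Lemma \ref{count}(a) shows that (c) implies (a).
\end{proof}

\begin{thm}\label{t2}
Let $A\in\cR(1,s)$ and $N\geq2$.
\begin{itemize}
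\item[(a)] If $NK\leq2s$, then $A\in\cR(N,K)$. In particular, $\cR(1,K)\subseteq\cR(2,K)$.
\item[(b)] If $N(K-1)+2\leq2s$, then for every block $K$-sparse $x$ all iterations of the BOMMP on $y=Ax$ are successful, and it stops with $T\subseteq\Lambda$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{t1}, we may apply Lemma \ref{count}(b) with $M=2s$. For (a), note that $N(K-1)+2\leq NK$.
\end{proof}

\begin{rem}
Every sufficient condition for the BOMP at level $s=\lceil NK/2\rceil$ is therefore sufficient for the BOMMP at level $K$. Examples are the block coherence condition of \cite{EKB}, the condition $\delta_{s+1}<1/\sqrt{s+1}$ of \cite{CG,WZL} and, for scalars, the cumulative coherence condition of \cite{Tr}. For $N=2$ all of them apply unchanged.

The proof uses only that one block of highest score is selected in each iteration. The other $N-1$ blocks may be chosen in any way.
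\end{rem}

\begin{rem}
It is essential that the BOMP works on all supports. Let $e_1,\ldots,e_4$ be the coordinate vectors of $\R^4$, and let $A$ have the five columns
\[
e_1,\quad e_2,\quad (e_1+e_2+e_3)/3,\quad 2e_3+e_4,\quad 2e_3-e_4 ,
\]
each forming a block. Inequality \eqref{erc0} holds for $S=\{1,2\}$, so the OMP recovers every signal on this support. For $y=4e_1+e_2$ and $N=2$, however, the first iteration selects $\{1,3\}$ and leaves the residual $(e_2-e_3)/2$. The second selects $\{4,5\}$, and the algorithm stops at a wrong signal.
\end{rem}

We next show that both bounds in Theorem \ref{t2} are exact. We construct scalar matrices and then \emph{complete} them to blocks of any prescribed lengths. This means that the $i$th column becomes the first column of block $i$, and all other columns are orthonormal and orthogonal to the original ones. On signals that use only the first columns, completion does not change the run of the algorithm. The first matrix below is the regular simplex, which also serves as the extremal example in \cite{HSIG}.

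\begin{thm}\label{t3}
Let $N\geq2$ and $K,s\geq1$. The following matrices exist, with orthonormal blocks of any prescribed lengths.
\begin{itemize}
\item[(a)] If $NK>2s$, there are $A\in\cR(1,s)$ and a block $K$-sparse $x$ for which the last least squares problem of the BOMMP has infinitely many solutions, and the one of least norm is not $x$.
\item[(b)] If $N(K-1)+2>2s$, there are $A\in\cR(1,s)$ and a block $K$-sparse $x$ for which the BOMMP stops with zero residual and $T\not\subseteq\Lambda$.
\end{itemize}
Both failures occur however ties are broken.
\end{thm}

\begin{proof}
Let $\mathbf 1$ and $J$ denote all-ones vectors and matrices. For (a), put $M=NK$ and $\mu=1/(M-1)$, and let $A$ have the Gram matrix
\[
G_0=(1+\mu)I_M-\mu J .
\]
This matrix is positive semidefinite, and its null space is spanned by $\mathbf1$. Since $\mu<1/(2s-1)$, Lemmas \ref{coh} and \ref{count}(a) show that the completion of $A$ is in $\cR(1,s)$.

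In case (b) we have $K\geq2$. Put
\[
M=N(K-1)+1,\qquad \nu=\frac1{2MN},\qquad \mu=\frac{1-\nu/2}{M-1}.
\]
Define $G_0$ by the same formula, and let $A$ have the Gram matrix
\begin{equation}\label{gram}
G=\begin{pmatrix}G_0&-\nu J\\-\nu J^\top&I_N\end{pmatrix}\in\R^{(NK+1)\times(NK+1)} .
\end{equation}
On vectors with mean zero in each of the two groups of coordinates, $G$ has the eigenvalues $1+\mu$ and $1$. On the span of the normalized indicator vectors of the two groups, it acts as
\[
\begin{pmatrix}\nu/2&-\nu\sqrt{MN}\\-\nu\sqrt{MN}&1\end{pmatrix},
\]
which has positive trace and determinant zero. So $G$ is positive semidefinite, and its null space is spanned by $(\mathbf1,\nu M\mathbf1)$. This vector has no zero entry. Hence any $NK$ columns are independent and span the remaining one. Since $\nu<\mu<1/(M-1)$, the completion of $A$ has property $(E_M)$ by Lemma \ref{coh}. As $M\geq2s$, it lies in $\cR(1,s)$.

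In both cases, take $x_i=\epsilon^{i-1}$ for $i\leq K$ and $x_i=0$ otherwise, where $\epsilon>0$ is small. Let $Q=\{1,\ldots,M\}$. Suppose that $\Lambda\subseteq Q$ has $p\leq M-1$ elements and that $U=\{k,\ldots,K\}$. The residual is $Av$, where $v$ agrees with $x$ on $U$, equals $\mu\Sigma/(1+\mu)$ on $\Lambda$, and vanishes elsewhere. Here
\[
\Sigma=\frac{1+\mu}{1+\mu-p\mu}\sum_{i\in U}x_i>0
\]
is the sum of the entries of $v$, and one checks directly that $(A^\top Av)_\Lambda=0$. The scores are therefore
\begin{equation}\label{scores}
|(1+\mu)x_i-\mu\Sigma|\quad(i\in Q\setminus\Lambda),\qquad\quad \nu\Sigma\quad(i\notin Q).
\end{equation}

As $\epsilon\to0$, the score of $k$ divided by $\Sigma$ tends to $1-p\mu$. For small $\epsilon$, the indices $k+1,\ldots,K$ have scores strictly below $\mu\Sigma$. The unselected indices of $Q\setminus T$ have score exactly $\mu\Sigma$.

If $k\leq K-1$ and $p=N(k-1)$, then $p\leq M-3$, so $1-p\mu\geq2\mu$. Also $|Q\setminus T|\geq(N-1)(K-1)$. By induction, for each $k\leq K-1$, the $k$th iteration selects $k$ and $N-1$ indices of $Q\setminus T$.

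In case (a), the last iteration selects the $N$ remaining columns. The least squares solutions are then $x+t\mathbf1$, $t\in\R$. Since $\langle x,\mathbf1\rangle>0$, the one of least norm is not $x$.

In case (b), we have $\Lambda^{K-1}=Q\setminus\{K\}$. By \eqref{scores}, the score of $K$ is $(1-(M-1)\mu)\Sigma=\nu\Sigma/2$, while the $N$ indices outside $Q$ have score $\nu\Sigma$. These $N$ indices are selected. Now $\Lambda^K$ contains every index except $K$, so the residual is zero.
\end{proof}

Theorems \ref{t2} and \ref{t3} prove \eqref{main}. Since the residual in Theorem \ref{t3}(b) vanishes, allowing more iterations does not help.

The next two proofs use a common device. Call a set of unit vectors a \emph{$\rho$-family} if all their pairwise inner products equal $\rho\in(0,1)$. The vectors of a family are independent. Projecting one member onto the span of $k$ others gives $k$ coefficients, each equal to $\rho/(1+(k-1)\rho)$, and
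\begin{equation}\label{fam}
\frac{k\rho}{1+(k-1)\rho}<1 .
\end{equation}
Let $H_N$ be the completion of a $\rho$-family with $N$ members. By \eqref{fam} and Theorem \ref{t1}, $H_N$ has property $(E_M)$ for every $M$.

Given a matrix and a signal, form the orthogonal direct sum of the matrix with $h$ copies of $H_N$. Extend the signal by the coefficient $R^j$ on the first column of the $j$th copy. All $N$ blocks of that copy have score at least $\rho R^j$. For large $R$, each of the first $h$ iterations with $N$ selections therefore takes exactly one copy of $H_N$, after which the original run begins. We call this \emph{padding}. It increases both the block sparsity and the number of iterations by $h$.

\begin{thm}\label{t4}
Let $K\geq2$ and $N_1\neq N_2$. Then $\cR(N_1,K)\subseteq\cR(N_2,K)$ if and only if $(N_1,N_2)=(1,2)$. In all other cases there are $A\in\cR(N_1,K)$ and a block $K$-sparse signal whose support is not contained in the set selected by $K$ iterations with $N_2$ selections.
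\end{thm}

\begin{proof}
The inclusion for $(1,2)$ is Theorem \ref{t2}(a).

Let $N_1<N_2$ and $(N_1,N_2)\neq(1,2)$. Use \eqref{gram} with $N=N_2$. The run computed above misses the support. The matrix has property $(E_M)$ with $M=N_2(K-1)+1$, and any $N_2K$ of its blocks are independent. If $N_1=1$, then $M\geq3K-2\geq2K$. If $N_1\geq2$, then $M\geq N_1(K-1)+2$. In either case $A\in\cR(N_1,K)$ by Lemma \ref{count}.

Let $N_1>N_2$. Take orthonormal vectors $f_0,\ldots,f_{N_2}$, and let $B$ be the completion of the matrix with columns $f_0$ and $2f_0+f_j$, $1\leq j\leq N_2$. For $y=f_0$, one iteration with $N_2$ selections misses the true block. Pad $B$ with $K-1$ copies of $H_{N_2}$ to obtain $A$. Then $K$ iterations with $N_2$ selections miss the support of a block $K$-sparse signal.

It remains to show that $A\in\cR(N_1,K)$. The matrix has full column rank, and $P_\Lambda^\perp$ acts on each summand separately. Consider any stage with $U\neq\varnothing$, and let $\beta>0$ be the highest score in $U$.
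\begin{itemize}
\item In a summand that does not meet $U$, all scores vanish.
\item In a copy of $H_{N_2}$ that meets $U$, all blocks outside $U$ have score less than $\beta$.
\item If $B$ meets $U$, it has at most $N_2$ blocks outside $U$.
\end{itemize}
Thus fewer than $N_1$ blocks outside $U$ have score at least $\beta$. Every iteration with $N_1$ selections is successful, and so $A\in\cR(N_1,K)$.
\end{proof}

\begin{rem}
Theorem \ref{t4} compares equal sparsity levels, and \eqref{main} compares arbitrary levels when the hypothesis concerns the BOMP. We do not determine all inclusions $\cR(N_1,K_1)\subseteq\cR(N_2,K_2)$ with $N_1\geq2$ and $K_1\neq K_2$.
\end{rem}

We now turn to the other step from the OMP to the BOMMP, the grouping of columns. Here no amount of success of the simpler algorithm is enough.

\begin{thm}\label{t5}
For all $N\geq1$, $K\geq2$ and $d\geq2$, there is a matrix $A$ with orthonormal blocks of length $d$ and the following properties. The OMP, ignoring the blocks, recovers every vector with $k$ nonzero entries in $k$ iterations, for every $k$. The BOMMP misses the support of some block $K$-sparse signal in $K$ iterations.
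\end{thm}

\begin{proof}
Put $\eta=1/(N+2)$, and choose $\rho<1$ so close to $1$ that
\[
\rho\sqrt{1+\eta^2}>1,\qquad \rho_N:=\frac{\rho}{1+N\rho}>\eta .
\]
Take two blocks numbered $1$ and $2$, and a set $F$ of $2N$ further blocks, all with unit columns. Let the first column $u_1$ of block $1$ and the first columns of the blocks in $F$ form a $\rho$-family. Let the second column $u_2$ of block $2$ and the second columns of the blocks in $F$ form another $\rho$-family. Let all other inner products be zero.

For $y=u_1+\eta u_2$, the scores of block $1$, of block $2$ and of each block in $F$ are $1$, $\eta$ and $\rho\sqrt{1+\eta^2}$. So the first iteration selects $N$ blocks of $F$.

After $N$ members of a family are projected out, the others have squared norm $\gamma$ and pairwise inner products $\gamma\rho_N$, where
\[
\gamma=\frac{(1-\rho)(1+N\rho)}{1+(N-1)\rho}.
\]
The three scores thus become $\gamma$, $\gamma\eta$ and $\gamma\rho_N\sqrt{1+\eta^2}$. There are $N+1$ blocks ahead of block $2$, so the second iteration misses it as well. Padding with $K-2$ copies of $H_N$ gives $A$ and the required signal.

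The columns of $A$ split into mutually orthogonal $\rho$-families, some with a single member. By \eqref{fam}, statement (b) of Theorem \ref{t1} holds for every $s$ when each column is regarded as a block. This proves the assertion about the OMP.
\end{proof}

\begin{rem}
The obstruction comes from the Euclidean score. Suppose that the OMP recovers all $s$-sparse vectors without a wrong selection, that all $d_i\leq d$, and that blocks are ranked by $\|A[i]^\top r\|_\infty$ instead. The leading block then contains a leading column. Applying Theorem \ref{t1} to single columns and multiplying \eqref{budget} by $d$, we see that this variant recovers all block $K$-sparse signals whenever $\max\{N,2\}Kd\leq2s$.
\end{rem}

\subsection{Noise case}

Recall that $(s,e,\tau)$-reliability says that, for the noise vector $e$, the first selection of the BOMP is correct whenever its score exceeds $\tau$. The same threshold works in every iteration of the BOMMP.

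\begin{thm}\label{t6}
Let $A$ be $(s,e,\tau)$-reliable, $N\geq2$ and $N(K-1)+2\leq2s$. Let $x$ be block $K$-sparse, and run the BOMMP on $y=Ax+e$ with the threshold $\tau$. Then every iteration that it performs is successful. If the final set $U=T\setminus\Lambda$ is not empty, then
\begin{equation}\label{noise}
\frac1{|U|}\sum_{i\in U}\|x[i]\|_2\leq\frac{2\tau}{\sigma^2}+\frac{\sqrt2\,\|e\|_2}{\sigma},
\end{equation}
where $\sigma$ is defined in \eqref{sigma}. In particular, the algorithm stops with $T\subseteq\Lambda$ if the norm of every nonzero block of $x$ exceeds the right side of \eqref{noise}.
\end{thm}

\begin{proof}
After $j\leq K-1$ successful iterations,
\begin{equation}\label{b2}
|\Lambda|+2|U|\leq Nj+2(K-j)\leq N(K-1)+2\leq2s .
\end{equation}
If another iteration is performed, the highest score exceeds $\tau$. By Lemma \ref{key} it is attained only in $U$, so this iteration is successful too. The first assertion follows by induction.

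Suppose that the algorithm stops with $U\neq\varnothing$. It has then performed fewer than $K$ iterations. Hence \eqref{b2} holds, and all scores for the final residual $r$ are at most $\tau$. Put $S=\Lambda\cup U$, so that $|S|\leq2s-1$. Let $v=A_S^\dagger r$ and $q=A_S^\dagger e$, both extended by zero outside $S$. Then
\[
A_S^\top Av=A_S^\top r,\qquad v_U=x_U+q_U .
\]
Lemma \ref{size} gives $\|v_U\|_{2,1}\leq2|U|\tau/\sigma^2$.

For $i\in U$ we have $P^\perp_{S\setminus\{i\}}A[i]q[i]=P^\perp_{S\setminus\{i\}}P_Se$. Since $|S\setminus\{i\}|\leq2s-2$, the last assertion of Lemma \ref{size} gives $\|q[i]\|_2\leq\sqrt2\,\|e\|_2/\sigma$. The triangle inequality now yields \eqref{noise}.
\end{proof}

\begin{rem}
The theorem holds for each fixed $e$. It therefore transfers a reliability threshold for any bounded noise model, and also one that holds with a given probability for random noise. By Theorem \ref{t3}(b), the condition $N(K-1)+2\leq2s$ cannot be relaxed, even for $e=0$.

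A finite threshold exists for every $A\in\cR(1,s)$. Let $\theta$ be the maximum of the left side of \eqref{erc0} over all $S$, $j$ and unit vectors $z$. Then $\theta<1$ by compactness. By Lemma \ref{dual}, for $\|e\|_2\leq\varepsilon$ we may take
\[
\tau=\frac{\varepsilon\max_j\|A[j]\|_2}{1-\theta}.
\]
For orthonormal blocks, the resulting sufficient condition is
\[
\min_{i\in T}\|x[i]\|_2>\frac{2\varepsilon}{(1-\theta)\sigma^2}+\frac{\sqrt2\,\varepsilon}{\sigma}.
\]
This has the form of the condition of Cai and Wang \cite{CW} for the OMP. Here $\theta$ and $\sigma$ are of order $s$, although the BOMMP may hold about $2s$ blocks, many of them wrong.
\end{rem}

\end{document}
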